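\documentclass[11pt,oneside,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\ed}{\stackrel{d}{=}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{\bf Archimedes, Cram\'er, and Fisher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
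Two independent variables with a standard Cauchy ratio need not be Gaussian. We show that they must be if their characteristic functions are non-negative, and we prove the analogous result for lengths of random vectors and the $F$ distribution with any degrees of freedom. Agreement of tail probabilities along one unbounded sequence of thresholds is enough. By the same method, with no moment or smoothness assumptions, a $t$ or $F$ test whose variance estimate comes from separate duplicate observations is exact only for a Gaussian population. This covers Fisher's variance ratio when one sample has size two. We also prove a converse to Archimedes' theorem on the sphere, using a single coordinate axis, for i.i.d.\ coordinates with all moments finite and a smooth density near zero.
\end{abstract}

\section{Characterizing the Gaussian distribution by one ratio}\label{sec1}

Archimedes found that the area of a spherical cap is proportional to its height. Two opposite caps of angular radius $\arctan t$ therefore cover the fraction $1-(1+t^2)^{-1/2}$ of the sphere. Since the direction of a standard Gaussian vector is uniform, this is the case $k=1$, $l=2$ of the function
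\[
H_{k,l}(t)=\IP\bigl(\norm{\bZ_l'}<t\norm{\bZ_k}\bigr),\qquad t>0,
\]
where $\bZ_k$ and $\bZ_l'$ are independent standard Gaussian vectors in $\IR^k$ and $\IR^l$. After a change of variable, $H_{k,l}$ is the tail of Fisher's distribution $F_{k,l}$. For $k=1$ it is the two-sided tail of Student's distribution, and for $k=l=1$ that of the Cauchy distribution.

Pitman and Ross \cite{pr} turned Archimedes' result into a characterization. If $\bX=(X_1,X_2,X_3)$ has independent and identically distributed (i.i.d.)\ coordinates, and $X_1$ is distributed as $\norm{\bX}$ times an independent uniform variable on $(-1,1)$, then $X_1$ is Gaussian. The ratio $X_1/\norm{\bX}$ carries less information, because the length has been discarded. Kotlarski \cite{kot} and Letac \cite{let} recovered the Gaussian distribution from the joint distribution of two or more ratios. For a single ratio this fails in general: Mauldon \cite{mau}, Laha \cite{lah58} and Steck \cite{ste} found non-Gaussian i.i.d.\ pairs with a Cauchy quotient. There is thus no unrestricted analog for ratios of Cram\'er's theorem \cite{cra}, which says that the independent summands of a Gaussian variable are Gaussian.

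In this article we show that the analog does hold for variables with non-negative characteristic functions. These include all symmetric infinitely divisible variables and, most usefully, the difference of two independent copies of any variable. The main results are Theorems \ref{main}, \ref{dup} and \ref{arch} at the end of this section. Section \ref{sec2} contains the characterizations of the gamma distribution on which they rest. Section \ref{sec3} completes the proofs and discusses consequences and earlier work.

The link between caps and characteristic functions uses power biasing, which is also central in \cite{pr}.

\begin{definition}
If $R\geq0$ and $0<\IE R^l<\infty$, we write $R^{(l)}$ for a variable such that $\IE f(R^{(l)})=\IE R^lf(R)/\IE R^l$ for all bounded measurable $f$.
\end{definition}

\begin{lemma}\label{cap}
Let $\bV\in\IR^l$ have a non-negative integrable characteristic function $\varphi$, and let $R\geq0$ be independent of $\bV$ with $0<\IE R^l<\infty$. Then for some $c>0$,
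\begin{equation}\label{capeq}
\IP(\norm{\bV}<tR)=c\,t^l\,\IE\cos\bigl(t\,\Theta\,R^{(l)}\norm{\Xi}\bigr),\qquad t>0.
\end{equation}
Here $\Theta$ is the first coordinate of a uniform point in the unit ball of $\IR^l$, the vector $\Xi$ has density proportional to $\varphi$, and $\Theta$, $R^{(l)}$, $\Xi$ are independent.
\end{lemma}

\begin{proof}
By Fourier inversion, $\bV$ has the continuous density $g(x)=g(0)\,\IE\cos\langle x,\Xi\rangle$, with $g(0)>0$. Let $\omega_l$ be the volume of the unit ball. Integrating $g$ over the ball of radius $tr$ gives
\[
\IP(\norm{\bV}<tr)=\omega_l\,g(0)\,(tr)^l\,\IE\cos\bigl(tr\,\Theta\norm{\Xi}\bigr).
\]
Now average over the distribution of $R$.
\end{proof}

So the probability of a cap, divided by $t^l$, is a multiple of a characteristic function in $t$. This allows small caps to control all the others.

\begin{proposition}\label{small}
Let $\bU\in\IR^k$ and $\bV\in\IR^l$ be independent, and let the characteristic function $\varphi$ of $\bV$ be non-negative. Suppose that
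\begin{equation}\label{flat}
\liminf_{t\downarrow0}\;t^{-N}\,\bigl|\IP(\norm{\bV}<t\norm{\bU})-H_{k,l}(t)\bigr|=0\qquad\text{for every }N.
\end{equation}
Then $\IP(\norm{\bV}<t\norm{\bU})=H_{k,l}(t)$ for all $t>0$. Moreover, for some constant $C$,
\begin{equation}\label{bounds}
\IE\norm{\bU}^p\leq e^{Cp\log p}\quad(p\geq2),
\qquad
\int\norm{\xi}^p\varphi(\xi)\,d\xi<\infty\quad(p\geq0).
\end{equation}
\end{proposition}

\begin{proof}
We have $\norm{\bZ_k}^{(l)}\ed\norm{\bZ_{k+l}}$, where $\ed$ is equality in distribution. Lemma \ref{cap} therefore gives
\[
H_{k,l}(t)=c_0\,t^l\,\IE\cos(tT_0),\qquad T_0=\Theta\,\norm{\bZ_{k+l}}\,\norm{\bZ_l'}.
\]
By \eqref{flat} there is a sequence $t_j\downarrow0$ with
\begin{equation}\label{first}
t_j^{-l}\,\IP(\norm{\bV}<t_j\norm{\bU})\to c_0>0.
\end{equation}

We first check that Lemma \ref{cap} applies to $\bV$ and $R=\norm{\bU}$. By \eqref{first}, $\IP(R\geq u)>0$ for some $u>0$, and then $\IP(\norm{\bV}<ut_j)=O(t_j^l)$. Let $h$ be the convolution with itself of the indicator of the centered ball of radius $1/2$. It is bounded and continuous, and vanishes for $\norm{x}\geq1$. Its Fourier transform $\hat h$ is non-negative and integrable, with $\hat h(0)>0$. For $\delta>0$,
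\[
\delta^{-l}\,\IE h(\bV/\delta)=(2\pi)^{-l}\int\hat h(\delta\xi)\,\varphi(\xi)\,d\xi.
\]
The left side is bounded along $\delta=ut_j$, so $\varphi$ is integrable by Fatou's lemma. Hence $\bV$ has a continuous density $g$ with $g(0)>0$, and $t^{-l}\IP(\norm{\bV}<tr)\to\omega_lg(0)r^l$ as $t\downarrow0$. Fatou's lemma and \eqref{first} now give $\IE R^l<\infty$.

Thus \eqref{capeq} holds, and $c=c_0$ by \eqref{first}. With $T=\Theta R^{(l)}\norm{\Xi}$, assumption \eqref{flat} becomes
\begin{equation}\label{flatcf}
\liminf_{t\downarrow0}\;t^{-N}\,|\IE\cos(tT)-\IE\cos(tT_0)|=0\qquad\text{for every }N.
\end{equation}
We compare moments by a standard induction, of the kind used by Linnik \cite{lin}. For $n\geq1$ let
\[
\rho_n(x)=(-1)^n\Bigl(\cos x-\sum_{j<n}\frac{(-1)^jx^{2j}}{(2j)!}\Bigr).
\]
Then $0\leq\rho_n(x)\leq x^{2n}/(2n)!$, and the upper bound is asymptotically exact as $x\to0$. So $t^{-2n}\IE\rho_n(tT)\to\IE T^{2n}/(2n)!$, whether this is finite or not, and likewise for $T_0$. If the even moments of order less than $2n$ agree, then
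\[
|\IE\rho_n(tT)-\IE\rho_n(tT_0)|=|\IE\cos(tT)-\IE\cos(tT_0)|,
\]
and \eqref{flatcf} gives $\IE T^{2n}=\IE T_0^{2n}$. Both variables are symmetric and $T_0$ has an exponential moment, so $T\ed T_0$. This proves the first assertion.

Finally, canceling $\IE|\Theta|^p$ from $\IE|T|^p=\IE|T_0|^p$ leaves
\begin{equation}\label{product}
\IE\norm{\bU}^{l+p}\;\IE\norm{\Xi}^p=\IE\norm{\bU}^l\;\IE\norm{\bZ_{k+l}}^p\;\IE\norm{\bZ_l'}^p,\qquad p\geq0.
\end{equation}
Both factors on the left are therefore finite. Since $\IE\norm{\Xi}^p\geq(\IE\norm{\Xi})^p$ for $p\geq1$, Stirling's formula gives \eqref{bounds}.
\end{proof}

We can now state the analog of Cram\'er's theorem. Note that \eqref{flat} holds whenever the two probabilities agree along some sequence $t_j\downarrow0$.

\begin{theorem}\label{main}
Let $k,l\geq1$, and let $\bU\in\IR^k$ and $\bV\in\IR^l$ be independent with non-negative characteristic functions. The following are equivalent.
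\begin{enumerate}
\item For some $c>0$, $\norm{\bU}\ed c\norm{\bZ_k}$ and $\norm{\bV}\ed c\norm{\bZ_l'}$.
\item $\IP(\norm{\bV}<t\norm{\bU})=H_{k,l}(t)$ for all $t>0$.
\item Condition \eqref{flat} holds.
\end{enumerate}
In particular, independent real variables with non-negative characteristic functions have a standard Cauchy ratio if and only if they are centered Gaussian with the same positive variance.
\end{theorem}

\begin{remark}
Positivity of just one of the characteristic functions is not enough. Let $Z$ be standard Gaussian and $\Theta$ uniform on $(-1,1)$, and let $U$ have density $x^2e^{-x^2/2}/\sqrt{2\pi}$, all independent. Archimedes' theorem gives $\Theta U\ed Z$; see \cite{pr}. So with $V=Z/\Theta$, which has a positive characteristic function, $U/V$ is Cauchy.
\end{remark}

One is enough, however, when numerator and denominator come from the same population. In the next theorem the variance is estimated from differences of duplicate observations. Positivity is then automatic, and the population is arbitrary.

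\begin{theorem}\label{dup}
Let $X_1,\dots,X_m,W_1,W_1',\dots,W_l,W_l'$ be i.i.d.\ real variables, where $l\geq1$, and put $\bX=(X_1,\dots,X_m)$. Let $\Pi$ be an orthogonal projection of $\IR^m$ of rank $k\geq1$, and define
\[
F=\frac{\norm{\Pi\bX}^2/k}{\sum_{j=1}^l(W_j-W_j')^2/(2l)},
\]
with $0/0=0$ and $x/0=\infty$ for $x>0$. The following are equivalent.
\begin{enumerate}
\item $X_1$ is Gaussian with positive variance, and $\Pi\,\IE\bX=0$.
\item $F$ has the distribution $F_{k,l}$.
\item For every $N$, $\ \liminf_{x\to\infty}x^N\,|\IP(F>x)-\IP(F_{k,l}>x)|=0$.
\end{enumerate}
\end{theorem}

For example, an i.i.d.\ sample is Gaussian if $(X_1-X_2)/(X_3-X_4)$ is standard Cauchy. The case $k=1$, $l=2$ applies to the relative velocity $\mathbf D$ of two molecules whose six velocity components are i.i.d. If the direction of $\mathbf D$ obeys Archimedes' formula on a sequence of caps shrinking to a pole of one coordinate axis, then the components are Gaussian. For statistics, Item 3 says that under any non-Gaussian population the true level of the test differs from the nominal level $\varepsilon$ by at least a fixed power of $\varepsilon$, for all small $\varepsilon$.

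Without differences, we can replace positivity by regularity, provided that the degrees of freedom are unequal.

\begin{theorem}\label{arch}
Let $\bX=(X_1,\dots,X_n)$ have i.i.d.\ coordinates with all moments finite and a $C^\infty$ density in a neighborhood of zero. Let $1\leq k<n$ with $2k\neq n$. If $(X_1,\dots,X_k)/\norm{\bX}$ is distributed as the first $k$ coordinates of a uniform point on the unit sphere of $\IR^n$, then $X_1$ is centered Gaussian. In particular, for $n=3$ it suffices that $X_1/\norm{\bX}$ be uniform on $(-1,1)$.
\end{theorem}

\section{Beta-gamma algebra}\label{sec2}

Let $G_a$ and $B_{a,b}$ denote standard gamma and beta variables. For independent $G_a$ and $G_b$ we have $G_a/(G_a+G_b)\ed B_{a,b}$. Lukacs \cite{luk} characterized gamma variables by the independence of this ratio and the sum. Here we use only the distribution of the ratio, within the following class.

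\begin{definition}
A positive variable $Y$ is \emph{regular of index} $a>0$ if $\IE Y^p<\infty$ for all $p>0$ and there are constants $c_j$ such that, for every $N$,
\begin{equation}\label{expand}
\IE e^{-\lambda Y}=\sum_{j=0}^{N-1}c_j\lambda^{-a-j}+O(\lambda^{-a-N}),\qquad\lambda\to\infty.
\end{equation}
\end{definition}

A sum of independent regular variables is regular, and the indices add. If $\bU\in\IR^k$ has all moments finite and a $C^\infty$ density near the origin, then $\norm{\bU}^2/2$ is regular of index $k/2$. To see this, integrate the Taylor expansion of the density against $e^{-\lambda\norm{x}^2/2}$; the terms of odd degree vanish.

\begin{proposition}\label{rigid}
Let $Y$ and $S$ be independent and regular, of indices $\alpha$ and $\beta$, with
\begin{equation}\label{growth}
\log(1+\IE Y^p+\IE S^p)=o(p^2),\qquad p\to\infty.
\end{equation}
If $Y/(Y+S)\ed B_{\alpha,\beta}$, then $Y\ed cG_\alpha$ and $S\ed cG_\beta$ for some $c>0$.
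\end{proposition}

The proof uses the following continuation of the Mellin transform.

\begin{lemma}\label{entire}
If $Y$ is regular of index $a$, then $A_Y(s)=\IE Y^s/\IE G_a^s$ extends to an entire function, and the constants in \eqref{expand} are $c_j=\binom{-a}{j}A_Y(-a-j)$.
\end{lemma}

\begin{proof}
For $0<\Re z<a$,
\[
\Gamma(z)\,\IE Y^{-z}=\int_0^\infty\lambda^{z-1}\,\IE e^{-\lambda Y}d\lambda.
\]
In particular $A_Y$ is analytic for $\Re s>-a$. By \eqref{expand}, the integral continues meromorphically to $\Re z>0$, with at most simple poles, located at $a+j$ and having residues $-c_j$. For $G_a$ the integral is $\Gamma(z)\Gamma(a-z)/\Gamma(a)$, which has no zeros and has residues $-\binom{-a}{j}\neq0$. The quotient of the two integrals is $A_Y(-z)$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rigid}]
Taking imaginary powers in $Y/S\ed G_\alpha/G_\beta$ and using Lemma \ref{entire}, we obtain
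\begin{equation}\label{recip}
A_Y(s)\,A_S(-s)=1\qquad\text{for all complex }s.
\end{equation}
So neither function has zeros, and
\[
Q(s)=\frac{A_Y'(s)}{A_Y(s)}=\frac{A_S'(-s)}{A_S(-s)}
\]
is entire. We show that $Q$ is constant.

Let $r\geq2$ and $M(s)=\IE Y^s$. The function $w(s)=\log(1+M(4r))-\log|M(s)|$ is non-negative and harmonic in the strip $0<\Re s<4r$. By \eqref{growth} and $M(2r)\geq(\IE Y)^{2r}$, we have $w(2r)=o(r^2)$ as $r\to\infty$. Let $s=\sigma+i\tau$ with $|s|=r$ and $\sigma>0$. Harnack's inequality, in the discs of radius $2r$ about $2r$ and $2r+i\tau$ and in the disc of radius $\sigma$ about $s$, gives
\[
w(2r+i\tau)\leq3w(2r),\qquad w(s)\leq\frac{4r}{\sigma}\,w(2r+i\tau),\qquad
\Bigl|\frac{M'(s)}{M(s)}\Bigr|=|\nabla w(s)|\leq\frac{2w(s)}{\sigma}.
\]
The logarithmic derivative of $\Gamma(\alpha+s)$ is $O(\log r)$ on this half circle. Hence $\sigma^2|Q(s)|=o(r^3)$ uniformly there. The same argument for $S$ covers the left half circle.

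On $|s|=r$ we have $|s^2+r^2|=2r|\sigma|$, so $(s^2+r^2)^2Q(s)=o(r^5)$ uniformly on the circle. By the maximum principle, $\max_{|s|\leq r/2}|Q(s)|=o(r)$, and $Q$ is constant by Liouville's theorem. Thus $A_Y(s)=A_S(s)=c^s$ for some $c>0$.
\end{proof}

For sums of different numbers of i.i.d.\ terms, the growth condition is automatic.

\begin{theorem}\label{gamma}
Let $Y_1,\dots,Y_{k+l}$ be i.i.d.\ and regular of index $a$, where $k,l\geq1$ and $k\neq l$. Then $Y_1\ed cG_a$ for some $c>0$ if and only if
\[
\frac{Y_1+\dots+Y_k}{Y_1+\dots+Y_{k+l}}\ed B_{ka,la}.
\]
\end{theorem}

\begin{proof}
Only sufficiency needs proof. We may assume that $\gamma=l/k>1$. Put $\alpha=ka$ and $\beta=la$, and let $Y$ and $S$ be the sums of the first $k$ and the last $l$ terms. It is enough to verify \eqref{growth}, since Proposition \ref{rigid} then identifies the $k$th power of the Laplace transform of $Y_1$.

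Rescale so that $\IE\log Y_1=0$. Then $\Lambda(p)=\log\IE Y_1^p$ is convex, non-negative and non-decreasing on $[0,\infty)$. Form the formal power series $\Phi(x)=\sum_jc_j(-x)^j$ from the expansion \eqref{expand} for $Y_1$, and write $\Phi^k=\sum_ju_jx^j$ and $\Phi^l=\sum_jv_jx^j$. The derivation of \eqref{recip} did not use \eqref{growth}. Together with Lemma \ref{entire}, it gives
\[
u_j=\frac{\Gamma(\alpha+j)}{\Gamma(\alpha)\,j!}\,\frac{\IE G_\beta^{\alpha+j}}{\IE S^{\alpha+j}},
\qquad
v_j=\frac{\Gamma(\beta+j)}{\Gamma(\beta)\,j!}\,\frac{\IE G_\alpha^{\beta+j}}{\IE Y^{\beta+j}}.
\]
In particular, all of these coefficients are positive.

Let $L(p)=(p+2)\log(p+2)$, and let $C$ denote constants depending only on $a,k,l$. Since $\IE S^p\leq l^{p+1}e^{\Lambda(p)}$ and $\IE Y^p\geq e^{\Lambda(p)}$,
\[
u_j\geq e^{-\Lambda(\alpha+j)-CL(j)},\qquad v_j\leq e^{-\Lambda(j)+CL(j)}.
\]
Compare the coefficients of $x^{lj}$ in $(\Phi^k)^l=(\Phi^l)^k$. By positivity and the convexity of $\Lambda$,
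\[
u_j^l\leq\sum_{j_1+\dots+j_k=lj}v_{j_1}\cdots v_{j_k}\leq e^{-k\Lambda(\gamma j)+CL(j)}.
\]
Taking $j=\lceil p\rceil$, we find
\[
\Lambda(\gamma p)\leq\gamma\,\Lambda(p+\alpha+1)+CL(p),\qquad p\geq1.
\]
The numbers $p_n=\gamma^n+\gamma(\alpha+1)/(\gamma-1)$, $n\geq0$, satisfy $p_{n+1}=\gamma(p_n-\alpha-1)$. Therefore
\[
\gamma^{-n-1}\Lambda(p_{n+1})\leq\gamma^{-n}\Lambda(p_n)+C(n+1).
\]
So $\Lambda(p_n)=O(n^2\gamma^n)$, and by monotonicity $\Lambda(p)=O(p\log^2p)$. This implies \eqref{growth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{arch}]
Theorem \ref{gamma} with $Y_j=X_j^2/2$ and $a=1/2$ shows that $|X_1|$ is distributed as the absolute value of a centered Gaussian. Let $R=\norm{(X_{k+1},\dots,X_n)}$. The hypothesis makes $X_1/R$ symmetric, so
\[
\IE\bigl[\operatorname{sgn}(X_1)|X_1|^{it}\bigr]\;\IE R^{-it}=0,\qquad t\in\IR.
\]
The second factor never vanishes, because $R^2$ is a multiple of a gamma variable. Hence $X_1$ is symmetric.
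\end{proof}

\subsection{Equal numbers of terms}\label{equal}

Theorem \ref{gamma} is false for $k=l=1$. The variable $\log G_a$ is infinitely divisible, with L\'evy density $e^{ax}/(|x|(1-e^x))$ on $x<0$. For small $\varepsilon>0$ we can therefore write $\log G_a\ed K-J$, with $K$ and $J$ independent and $J$ compound Poisson with L\'evy density $\varepsilon$ on $[1,2]$. Put $Y=e^{K+J}$. Then
\[
\IE Y^s=\IE G_a^s\,\exp\Bigl(2\varepsilon\int_1^2\sinh(sx)\,dx\Bigr),\qquad\Re s\geq0.
\]
The last factor has modulus one on the imaginary axis. So two independent copies of $Y$ satisfy $Y_1/(Y_1+Y_2)\ed B_{a,a}$, although $Y$ is not a multiple of $G_a$.

Expanding the exponential writes that factor as $\int z^s\zeta(dz)$, for a signed measure $\zeta$ on $(0,\infty)$ with finite absolute moments of all real orders. Thus $\IE e^{-\lambda Y}=\int(1+\lambda z)^{-a}\zeta(dz)$, and $Y$ is regular of index $a$. For $a=1/2$, the symmetric variable $\pm\sqrt{2Y}$ has the Schwartz density $\int(2\pi z)^{-1/2}e^{-x^2/(2z)}\zeta(dz)$. So \eqref{growth} cannot be omitted from Proposition \ref{rigid}, Theorem \ref{arch} fails for $n=2$, and smoothness and finite moments cannot replace positivity in Theorem \ref{main}.

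\section{Proofs of Theorems \ref{main} and \ref{dup}, and discussion}\label{sec3}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly Item 1 implies Item 2, which implies Item 3. Assume Item 3. Proposition \ref{small} gives Item 2 and \eqref{bounds}. In particular $\bU$ and $\bV$ are almost surely non-zero, and $\IP(\norm{\bU}<t\norm{\bV})=H_{l,k}(t)$ for all $t$. So the proposition also applies with the two vectors exchanged.

By the second part of \eqref{bounds}, both vectors have $C^\infty$ densities. Using the first part as well, $\norm{\bU}^2/2$ and $\norm{\bV}^2/2$ are regular of indices $k/2$ and $l/2$ and satisfy \eqref{growth}. Proposition \ref{rigid} gives Item 1. The last assertion follows because a variable with a real characteristic function is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dup}]
It is classical that Item 1 implies Item 2, and Item 2 implies Item 3. Assume Item 3, and let $\chi$ be the characteristic function of $X_1$. Regard $\bU=\Pi\bX$ as a vector in the range of $\Pi$, and let $\bV$ have coordinates $V_j=(W_j-W_j')/\sqrt2$. The characteristic function of $\bV$ is $\prod_j|\chi(\xi_j/\sqrt2)|^2\geq0$. The event $F>x$ is the event $\norm{\bV}<t\norm{\bU}$ with $t^2=l/(kx)$. So Proposition \ref{small} gives Item 2 and \eqref{bounds}. We transfer each of the two bounds to the other vector.

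Choose a coordinate vector $e_j$ with $\Pi e_j\neq0$, and obtain $\bX'$ from $\bX$ by replacing $X_j$ with an independent copy $X_j'$. Then
\begin{equation}\label{resample}
\norm{\Pi e_j}\,|X_j-X_j'|\leq\norm{\Pi\bX}+\norm{\Pi\bX'}.
\end{equation}
Hence $\IE\norm{\bV}^p\leq e^{Cp\log p}$ for $p\geq2$, with a new constant $C$. Also $\IE|X_1|<\infty$, so $\chi$ is Lipschitz.

By \eqref{bounds} and Fubini's theorem, $\int|y|^p|\chi(y)|^2dy<\infty$ for all $p\geq0$. If $|\chi(y)|=\eta$, then $|\chi|\geq\eta/2$ on an interval of length proportional to $\eta$, extending from $y$ away from the origin. So $|y|^p|\chi(y)|^3$ is bounded for every $p$, and $\chi$ decreases faster than any power. On the range of $\Pi$, the characteristic function of $\bU$ is $\prod_{j\leq m}\chi(\xi_j)$. Since $\max_j|\xi_j|\geq\norm{\xi}/\sqrt m$, this also decreases faster than any power, and $\bU$ has a $C^\infty$ density.

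Proposition \ref{rigid} now gives $\norm{\bU}^2/2\ed cG_{k/2}$ and $\norm{\bV}^2/2\ed cG_{l/2}$. Taking the $l$th root of the Laplace transform, $V_1^2/2\ed cG_{1/2}$. As $V_1$ is symmetric, it is Gaussian with variance $c$, and so is $X_1$ by Cram\'er's theorem. Finally, $kc=\IE\norm{\bU}^2=kc+\norm{\Pi\,\IE\bX}^2$.
\end{proof}

The characterizations in \cite{pr} are motivated by distributional approximation. Because Theorem \ref{main} has no regularity hypotheses, it passes directly to weak limits.

\begin{corollary}
For each $n$, let $\bU_n\in\IR^k$ and $\bV_n\in\IR^l$ be independent with non-negative characteristic functions. Then $\IP(\norm{\bV_n}<t\norm{\bU_n})\to H_{k,l}(t)$ for all $t>0$ if and only if, for some $c_n>0$, the pair $(\norm{\bU_n},\norm{\bV_n})/c_n$ converges in distribution to $(\norm{\bZ_k},\norm{\bZ_l'})$.
\end{corollary}

\begin{proof}
Suppose that the probabilities converge. Then $\IP(\bU_n=0)\to0$, so for large $n$ we may rescale the pair to make $1$ a median of $\norm{\bU_n}$. By independence,
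\[
\IP(\norm{\bV_n}<t)\leq2\,\IP(\norm{\bV_n}<t\norm{\bU_n}),\qquad
\IP(\norm{\bV_n}\geq t)\leq2\,\IP(\norm{\bV_n}\geq t\norm{\bU_n}).
\]
So no mass of $\norm{\bV_n}$ escapes to $0$ or $\infty$. The same holds for $\norm{\bU_n}$, because the ratio converges. Every subsequential limit of $(\bU_n,\bV_n)$ satisfies the hypotheses and Item 2 of Theorem \ref{main}, and the median fixes the constant in Item 1. The converse is immediate.
\end{proof}

Our results give the following for the usual test of equality of two variances.

\begin{proposition}\label{fisher}
Take independent samples of sizes $m,n\geq2$ from the distribution of $X$, and suppose that the ratio of the sample variances has the distribution $F_{m-1,n-1}$. Then $X$ is Gaussian in each of the following cases.
\begin{enumerate}
\item One of the samples has size two.
\item Some translate of $X$ has a non-negative characteristic function.
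\item The sizes are unequal, the characteristic function of $X$ decreases faster than any power, and $\log(1+\IE|X|^p)=o(p^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first case is Theorem \ref{dup} with $l=1$, after inverting the ratio if necessary. For the other two, apply Theorem \ref{main} and Proposition \ref{rigid} respectively to the two vectors of residuals. After rescaling, both residual sums of squares have their chi-square distributions. By \eqref{resample} all moments of $X$ are finite, and its variance is one.

The remaining step goes back to Ruben \cite{rub} and Bondesson \cite{bon77}; we include a proof. Suppose that $X$ is not Gaussian, and let $\kappa_r$ be its first non-zero cumulant with $r\geq3$. Let $\theta$ be uniform on the unit sphere of the hyperplane $\sum_qx_q=0$ in $\IR^n$. The spherical averages of a characteristic function depend only on the distribution of the length. So, as formal power series in $t$,
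\[
\IE\exp\Bigl(\sum_{j\geq r}\frac{\kappa_j(it)^j}{j!}\sum_{q=1}^n\theta_q^j\Bigr)=1.
\]
The coefficient of $t^r$ shows that $r$ is odd, which is impossible in the second case by symmetry. In the third case, the coefficient of $t^{2r}$ gives
\[
-\frac{2(r!)^2\kappa_{2r}}{(2r)!\,\kappa_r^2}
=\frac{\IE(\sum_q\theta_q^r)^2}{\IE\sum_q\theta_q^{2r}}
=1-\sum_{j\text{ odd}}w_j\,(n-1)^{1-j}.
\]
Here the $w_j$ are the squared coefficients of $x^r$ in the orthonormal Hermite basis, normalized to have sum one. For the last equality, use homogeneity to replace $\theta$ by a Gaussian vector with correlations $-1/(n-1)$. Since $w_r>0$, the right side is strictly increasing in $n$, so the identity cannot hold for two different sample sizes.
\end{proof}

We have not been able to remove the regularity assumptions from Theorem \ref{arch} in the case that Archimedes considered.

\begin{conjecture}
If $\bX=(X_1,X_2,X_3)$ has i.i.d.\ coordinates and $X_1/\norm{\bX}$ is uniform on $(-1,1)$, then $X_1$ is Gaussian.
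\end{conjecture}

By Theorems \ref{main} and \ref{arch}, the conjecture holds if $X_1$ has a non-negative characteristic function, or if it has all moments finite and a smooth density near zero. The obstacle in general is that zeros of one factor in \eqref{recip} might cancel poles of the other. Our method also needs an independent numerator and denominator. It therefore does not apply to the one-sample $t$ statistic, for which see \cite{mau,bon83}.

The use of Mellin transforms for ratio problems is classical. Laha \cite{lah59} factored the transform of a Cauchy quotient, and deduced that the variables are Gaussian under extra hypotheses on their moments and on the transform itself. Proposition \ref{rigid} is a result of that kind. The new points are that positivity supplies all the analytic hypotheses, through Proposition \ref{small}, and that unequal numbers of regular summands supply the growth hypothesis, in Theorem \ref{gamma}. We have not found Theorems \ref{main} and \ref{dup} in the literature, even for $k=l=1$.

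There is also a connection with the uncertainty principle. Equation \eqref{product} bounds the tail of one distribution jointly with the Fourier tail of another, as in Beurling's theorem \cite{hor}. The closest argument that we know is that of Hedenmalm \cite{hed}. He starts from a Beurling integrability condition, computes the correlation of a function with its dilations, and identifies Gaussian functions through their Mellin transforms. Here the distribution of the ratio plays the role of that correlation. It is given, on small caps only, and the integrability is deduced from it.

\end{document}
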